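# Sharp Rates for Discrete-to-Continuous Limits of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaquard and Keriven gave conditions under which the linear statistics of a determinantal point process (DPP) on $n$ iid points approach those of a continuous DPP. We strengthen their main theorem to a bound for every bounded statistic of the configuration. The bound has universal constants and holds for complex Hermitian kernels, with no continuity or compactness assumption. Under a Frobenius-and-trace hypothesis, we determine the optimal dependence on the kernel error for each limiting kernel. It is linear only in finite rank, which corrects the rate stated in their work. Controlling the diagonal instead of the trace restores a linear rate for all kernels, through a dimension-free stability inequality. We also prove that the whole law of the process converges in Wasserstein distance, with the optimal sampling rate $n^{-1/d}$ in dimension $d>2$.

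## 1. Introduction

A determinantal point process is a random configuration whose correlation functions are the minors of a kernel. Practitioners use DPPs on finite data sets to draw small and diverse subsamples, while much of the quantitative theory concerns DPPs on continuous spaces.

Jaquard and Keriven [9] connected the two settings. Let $X_n=\{x_1,\dots,x_n\}$ be drawn iid from a probability measure $\mu$ on $\mathcal X$, with empirical measure $\mu_n$. They call $\mathcal P_n=\mathrm{DPP}(K_n,\mu_n)$ *weakly coherent* with $\mathcal P=\mathrm{DPP}(\mathcal K,\mu)$ if the expected linear statistics
$$\Phi^{(\varphi)}(\mathcal P_n)=\mathbf E_{S\sim\mathcal P_n}\sum_{y_1,\dots,y_r\in S\text{ distinct}}\varphi(y_1,\dots,y_r)$$
converge in probability to $\Phi^{(\varphi)}(\mathcal P)$, for every $r$ and every bounded, compactly supported $\varphi$.

Their main result [9, Theorems 1.1 and 4.1] concerns continuous kernels on compact spaces. It asserts weak coherency when $K_n$ approaches the Gram matrix of $\mathcal K$ either *i)* entrywise, or *ii)* in normalized Frobenius norm and trace, the kernels being real in the second case. The stated rates are linear in the kernel error, with a constant that grows factorially in $r$. The complex version of *ii)* is conjectured there. This leads to the question we address.

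> *How close are $\mathcal P_n$ and $\mathcal P$ as probability distributions, and what is the true dependence on the kernel error and on $n$?*

### 1.1. Summary of contributions and outline

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathcal K$ on $L^2(\mu)$, and set
$$\kappa=\sup_x\mathcal K(x,x),\qquad m=\sum_j\lambda_j\le\kappa,\qquad h=\Big(\sum_j\lambda_j^2\Big)^{1/2}\le\sqrt m .$$
We compare $A=K_n/n$ with the normalized Gram matrix $B=[\mathcal K(x_i,x_j)/n]_{i,j}$ through
$$\Delta=\sum_i|A_{ii}-B_{ii}|,\qquad \tau=|\operatorname{tr}(A-B)|,\qquad \varepsilon_p=\|A-B\|_p ,$$
where $\|\cdot\|_p$ is the Schatten norm. For $1<p\le\infty$, define the *spectral modulus*
$$\omega_p(\varepsilon)=\inf_{k\in\mathbf N}\Big\{\varepsilon k^{1-1/p}+\sum_{j>k}\lambda_j\Big\}.$$
Our bounds involve the two quantities
$$\eta=\min\Big\{\Delta+(h+\varepsilon_2)\varepsilon_2,\ \ \tau+\inf_{1<p\le\infty}\omega_p(\varepsilon_p)\Big\},\qquad \sigma=\kappa\sqrt{\frac{\log(e/\delta)}{n}}. \tag{1.1}$$

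**Theorem 1.1 (informal).** *For each function $F$ of the configuration with values in $[0,1]$, with probability at least $1-\delta$,*
$$|\mathbf E_{\mathcal P_n}F-\mathbf E_{\mathcal P}F|\le C(\eta+\sigma),$$
*where $C$ is universal. At the cost of an extra term $C\kappa\sqrt{N/n}$, the bound holds in total variation for the joint counts in any $N$ given cells. In dimension $d>2$, at the cost of an extra term of order $(\kappa^2/n)^{1/d}$, it holds for the Wasserstein distance between $\mathcal P_n$ and $\mathcal P$.*

This improves on [9] in four ways.

1. **The conclusion is stronger.** It covers nonlinear statistics, such as the probability that the sample is a good coreset, and the law of the process itself. For $r$-point linear statistics, the factor $r\cdot r!$ becomes $r^2$.
2. **The hypotheses are weaker.** Kernels may be complex, which settles the conjectured extension of *ii)*. They need not be continuous, and $\mathcal X$ need not be compact.
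3. **The rate under *ii)* is optimal for every kernel.** It is $\omega_2(\varepsilon)$, which is $O(\varepsilon)$ only in finite rank. For instance, it has order $\varepsilon^{2/3}$ for $\mathcal K(x,y)=\min(x,y)$ on $[0,1]$. The linear rate stated in [9] under *ii)* therefore fails in infinite rank, although the qualitative statement is true.
4. **A linear rate holds for all kernels once the diagonal is controlled.** This requires much less than the entrywise condition *i)*.

#### 1.1.1. Outline

Section 2 collects background, and section 3 proves deterministic stability inequalities. Section 4 states and proves the detailed theorem, with two lemmas deferred to the appendix. Section 5 deduces the Wasserstein bound, section 6 gives lower bounds, and section 7 treats two examples.

### 1.2. Related work

#### 1.2.1. Discrete-to-continuous limits

The closest work is [9], from which we take the framework and the division into a kernel error and a measure error. The variance of one-point statistics was transferred from a continuous DPP to a discrete one in [2]. More recently, Tran, Gupta, Bardenet and Ghosh [17] did so for general projection kernels, and [18] bounds such variances directly for spectral DPPs on point clouds. These results do not control the law of the process. Poisson sample sizes, which make determinants unbiased, are used in Dereziński's intermediate sampling [5].

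#### 1.2.2. Comparing DPPs on the same space

Qualitative convergence criteria go back to [14, 16]. Distances between DPPs are bounded through eigenvalues and eigenfunctions in [1, 4]. Lyons and Thom [12] relate the Hamming transport distance to the trace norm by monotone couplings. Inequality (3.2) below is a direct consequence of the same monotonicity, and we claim no novelty for it. We have not found inequality (3.3) in the literature. Finally, for positive operators, convergence of traces is known to upgrade weaker modes of convergence to the trace norm [15, Chapter 2]. The modulus $\omega_p$ quantifies this principle.

### 1.3. Notations

The symbols $\mathbb P,\mathbb E$ refer to the data, and $\mathbf E$ to a sample of a given process. The letter $C$ denotes universal constants. We write $\preceq$ for the positive semidefinite order, $K_T$ for a principal submatrix, and $(x)_j=x(x-1)\cdots(x-j+1)$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ of a matrix are its trace, Frobenius and operator norms. The distance $d_{TV}$ is the largest difference of expectations over $[0,1]$-valued functions. The set $\mathbf N$ contains $0$.

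## 2. Background on determinantal point processes

### 2.1. The continuous process

**Assumption 2.1.** The space $\mathcal X$ is second-countable, locally compact and Hausdorff. The kernel is
$$\mathcal K(x,y)=\sum_j\lambda_j\psi_j(x)\overline{\psi_j(y)},$$
with $(\psi_j)$ orthonormal in $L^2(\mu)$, $\lambda_j\in[0,1]$, $\lambda_1>0$ and $\kappa<\infty$.

By Mercer's theorem on the support of $\mu$, this covers the setting of [9, Theorem 4.1]. We also assume that $\mu$ has no atoms, so that data points can be identified with their indices. For upper bounds this is no restriction: one passes to $\mathcal X\times[0,1]$ and lets kernels and test functions ignore the second coordinate.

The correlation functions of $\mathcal P$ are $\rho_s(x)=\det[\mathcal K(x_i,x_j)]_{i,j\le s}$. Hadamard's inequality gives $0\le\rho_s\le\kappa^s$. When $\rho_s(x)>0$, the *reduced Palm distribution* $\mathcal P^x$ is the DPP with correlation functions $\rho_{s+r}(x,\cdot)/\rho_s(x)$ [14]. It satisfies Campbell's formula
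$$\mathbf E_{\mathcal P}\sum_{x\in S^s\text{ distinct}}g(x,S\setminus x)=\int\rho_s(x)\,\mathbf E_{\mathcal P^x}[g(x,S)]\,d\mu^{\otimes s}(x),\qquad g\ge0. \tag{2.1}$$
Applying [13, Theorem 1] $s$ times gives the following.

**Theorem 2.2 (Møller and O'Reilly).** *For almost every $x\in\mathcal X^s$ with $\rho_s(x)>0$, there is a coupling of $S\sim\mathcal P$ and $S'\sim\mathcal P^x$ with $S'\subseteq S$ and $|S\setminus S'|\le s$.*

### 2.2. Signed determinantal measures over finite spaces

Call a Hermitian matrix $K$ *admissible* if $0\preceq K\preceq I$. The matrix $A$ is always assumed admissible. The Gram matrix $B$ need not be, so we work with signed measures.

For a real function $F$ of finite sets, put
$$D_iF(S)=F(S\cup\{i\})-F(S),\qquad \widehat F(T)=\sum_{J\subseteq T}(-1)^{|T\setminus J|}F(J),$$
so that $F(S)=\sum_{T\subseteq S}\widehat F(T)$. For any complex square matrix $K$, define
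$$\Psi_F(K)=\sum_T\widehat F(T)\det K_T .$$
For Hermitian $K$, this is the integral of $F$ against a signed measure $P_K$ of total mass one. For admissible $K$, the measure $P_K$ is the DPP with inclusion probabilities $\det K_T$. In particular $\mathcal P_n=P_A$.

If $K=\sum_j\beta_ju_ju_j^*$ is an eigendecomposition and $\Pi_J=\sum_{j\in J}u_ju_j^*$, then
$$P_K=\sum_J\prod_{j\in J}\beta_j\prod_{j\notin J}(1-\beta_j)\,P_{\Pi_J}. \tag{2.2}$$
This is proved in [8] for $\beta_j\in[0,1]$. It extends to all real $\beta_j$ because both sides are polynomials.

**Theorem 2.3 (Monotonicity [3, 11]).** *If $K\preceq K'$ are admissible and $F$ is increasing, then $\Psi_F(K)\le\Psi_F(K')$.*

## 3. Stability of determinantal measures

In this section $A$ and $B$ are deterministic matrices, with $\Delta$ defined as before.

Single out an index $i$, place it first, and write $K=\begin{pmatrix}k&z^{\mathsf T}\\ w&K'\end{pmatrix}$. Let $F_0$ and $G$ be the restrictions of $F$ and $D_iF$ to sets avoiding $i$. Define the matrix $\nabla_F(K)$ by requiring that the derivative of $\Psi_F$ at $K$ in any complex direction $H$ be $\operatorname{tr}(\nabla_F(K)H)$. For $T\not\ni i$ we have $\widehat F(T\cup\{i\})=\widehat G(T)$ and
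$$\det K_{T\cup\{i\}}=k\det K'_T-z_T^{\mathsf T}\operatorname{adj}(K'_T)\,w_T .$$
Summing over $T$ gives
$$\Psi_F(K)=\Psi_{F_0}(K')+k\,\Psi_G(K')-z^{\mathsf T}\nabla_G(K')\,w. \tag{3.1}$$
If $k\ne0$, Schur's formula shows that the last two terms add up to $k\,\Psi_G(K'-wz^{\mathsf T}/k)$.

### 3.1. A dimension-free inequality

**Proposition 3.1.** *Let $A,B$ be admissible, and let $|D_iF|\le1$ for all $i$. Then*
$$|\Psi_F(A)-\Psi_F(B)|\le\|A-B\|_1, \tag{3.2}$$
$$|\Psi_F(A)-\Psi_F(B)|\le\Delta+(\|A\|_2+\|B\|_2)\,\|A-B\|_2. \tag{3.3}$$
*In particular, both right-hand sides bound $d_{TV}(P_A,P_B)$.*

*Proof.* Since $\Psi_F$ is real on Hermitian matrices, $\nabla_F(K)$ is Hermitian whenever $K$ is. The functions $|S|\pm F(S)$ are increasing, and their integrals are $\operatorname{tr}K\pm\Psi_F(K)$. For $0\prec K\prec I$, differentiating in a direction $vv^*$ and using theorem 2.3 gives $I\pm\nabla_F(K)\succeq0$. By continuity,
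$$\|\nabla_F(K)\|_\infty\le1\quad\text{for every admissible }K. \tag{3.4}$$
Put $H=A-B$ and $K=B+\theta H$ for $\theta\in[0,1]$. Integrating (3.4) in $\theta$ proves (3.2).

For (3.3), write $H$ as the sum of its columns. In the direction of column $i$, only $k$ and $w$ vary in (3.1). The derivative in that direction is therefore
$$H_{ii}\Psi_G(K')-z^{\mathsf T}\nabla_G(K')\,v,$$
where $v$ is column $i$ of $H$ without its diagonal entry. The matrix $K'$ is admissible, $|G|\le1$, and $|D_jG|\le2$. By (3.4) applied to $G/2$, this derivative has modulus at most $|H_{ii}|+2\|Ke_i\|\|He_i\|$. Summing over $i$ and using the Cauchy–Schwarz inequality,
$$\Big|\frac{d}{d\theta}\Psi_F(K)\Big|\le\Delta+2\|K\|_2\|H\|_2 .$$
It remains to integrate, using $\|K\|_2\le\theta\|A\|_2+(1-\theta)\|B\|_2$. ∎

### 3.2. Sums of principal minors

**Proposition 3.2.** *Let $A,B\succeq0$ have traces at most $M$. For every $r\ge1$,*
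$$r!\sum_{|T|=r}|\det A_T-\det B_T|\le rM^{r-1}\Delta+\binom r2M^{r-2}(\|A\|_2+\|B\|_2)\|A-B\|_2 .$$

*Proof.* By continuity we may assume $A,B\succ0$. Let $H$ and $K$ be as above. The derivative of $\det K_T$ with respect to $K_{ii}$ is $\det K_{T\setminus\{i\}}$. For $i\ne j$, its derivative with respect to $K_{ij}$ is $-K^{(J)}_{ji}\det K_J$, where $J=T\setminus\{i,j\}$ and $K^{(J)}$ is the Schur complement of $K_J$ in $K$.

Since $0\preceq K^{(J)}\preceq K_{J^c}$, we have $\|K^{(J)}\|_2\le\|K\|_2$. Hadamard's inequality gives $\sum_{|J|=q}\det K_J\le M^q/q!$. Applying Cauchy–Schwarz in $(i,j)$ for each $J$, we obtain
$$\sum_{|T|=r}\Big|\frac d{d\theta}\det K_T\Big|\le\frac{M^{r-1}}{(r-1)!}\Delta+\frac{M^{r-2}}{(r-2)!}\|K\|_2\|H\|_2,$$
with no second term when $r=1$. Now integrate in $\theta$. ∎

**Remark 3.3.** This replaces the determinant concentration lemma [9, Lemma 4.10]. For $r=1$, that lemma reads $\Delta\le\max(\|A-B\|_2,\tau)$, which fails for $A=\operatorname{diag}(1,0)$ and $B=\operatorname{diag}(0,1)$.

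### 3.3. Non-admissible matrices

For $B\succeq0$, let $t(B)=\operatorname{tr}(B-I)_+$. Let $\bar B=B-(B-I)_+$ be the matrix obtained by capping the eigenvalues at one.

**Lemma 3.4.** *Let $B\succeq0$, let $F$ take values in $[0,1]$, and let $B'$ be $B$ with row and column $i$ deleted. Then:*

*a)* $|\Psi_F(B)-\Psi_F(\bar B)|\le\frac12(e^{2t(B)}-1)$;

*b)* $t(B')\le t(B)\le t(B')+B_{ii}$;

*c)* $|\Psi_F(B)-\Psi_{F_0}(B')|\le B_{ii}\,e^{2t(B')}$.

*Proof.* The weights in (2.2) form a product of signed measures on $\{0,1\}$. The $j$-th factor for $B$ is the $j$-th factor for $\bar B$, which is a probability measure, plus a term of $\ell^1$ norm $2(\beta_j-1)_+$. Expanding the product,
$$\|P_B-P_{\bar B}\|_{\ell^1}\le e^{2t(B)}-1,\qquad\|P_B\|_{\ell^1}\le e^{2t(B)}. \tag{3.5}$$
Both measures have mass one, so a) follows.

By interlacing, the ordered eigenvalues of $B$ dominate those of $B'$ padded with a zero, and the differences add up to $B_{ii}$. This gives b).

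For c), if $B_{ii}=0$ then $w=0$, and the difference vanishes by (3.1). Otherwise it equals $B_{ii}\Psi_G(B'')$, where $B''=B'-ww^*/B_{ii}$. Since $0\preceq B''\preceq B'$, we have $t(B'')\le t(B')$. We conclude by (3.5) and $|G|\le1$. ∎

## 4. Sharp rates for discrete-to-continuous limits of DPPs

We return to the notation of (1.1). Given a measurable partition of $\mathcal X$ into $N$ cells, let $\pi(S)\in\mathbf N^N$ be the vector of cell counts of $S$.

**Theorem 4.1 (Detailed version of theorem 1.1).** *Suppose that assumption 2.1 holds, and let $n\ge1$ and $\delta\in(0,1)$. For each fixed $F$, partition or $\varphi$, the corresponding bound below holds with probability at least $1-\delta$ over $X_n$, simultaneously for all admissible $A=K_n/n$.*

*i) If $F$ is measurable with values in $[0,1]$, then*
$$|\mathbf E_{\mathcal P_n}F-\mathbf E_{\mathcal P}F|\le C(\eta+\sigma).$$

*ii) For a partition into $N$ cells, the laws of the counts satisfy*
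$$d_{TV}(\pi_*\mathcal P_n,\pi_*\mathcal P)\le C\big(\eta+\sigma+\kappa\sqrt{N/n}\big).$$

*iii) If $\varphi:\mathcal X^r\to[-1,1]$ is measurable and $\sigma\le1$, then, with $M=\max(1,\kappa,\operatorname{tr}A)$,*
$$|\Phi^{(\varphi)}(\mathcal P_n)-\Phi^{(\varphi)}(\mathcal P)|\le Cr^2M^{r-1}(\eta+\sigma).$$

Since the events do not depend on $A$, the kernel $K_n$ may depend in any way on the data and on auxiliary randomness.

**Corollary 4.2.** *If $\tau\to0$ and $\varepsilon_\infty\to0$ in probability, then $\mathcal P_n$ is weakly coherent with $\mathcal P$.*

*Proof.* Apply iii), noting that $M\le1+\kappa+\tau$ and that $\omega_\infty(\varepsilon)=\sum_j\min(\lambda_j,\varepsilon)$ tends to zero with $\varepsilon$. ∎

**Remark 4.3.** Both conditions of [9] imply the hypothesis of corollary 4.2, for real or complex kernels. Conversely, $\varepsilon_2^2\le\varepsilon_\infty\operatorname{tr}(A+B)$, so the freedom to choose $p$ affects only the rates. If the entries of $K_n$ are within $\epsilon$ of the $\mathcal K(x_i,x_j)$, then $\Delta,\varepsilon_2\le\epsilon$, and $\eta\le(1+h+\epsilon)\epsilon$.

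*Proof outline for theorem 4.1.* In case i), let $\mathcal F=\{F\}$ and $N=1$. In case ii), let $\mathcal F$ consist of all $[0,1]$-valued functions of $\pi(S)$. In these two cases we may assume $\sigma\le1$ and $8\kappa\sqrt{N/n}\le1$, since the bounds are otherwise trivial. The error is at most $E^K+E^\mu$, where
$$E^K=d_{TV}(P_A,P_{\bar B}),\qquad E^\mu=\sup_{F\in\mathcal F}|\Psi_F(\bar B)-\mathbf E_{\mathcal P}F|.$$
We bound these terms in sections 4.1 and 4.2, and conclude in section 4.3.

### 4.1. Bounds for the kernel error

Let $\phi(x)=(\sqrt{\lambda_j}\,\psi_j(x))_j\in\ell^2$. The operator $\Sigma_n=\frac1n\sum_i\phi(x_i)\phi(x_i)^*$ has mean $\Sigma=\operatorname{diag}(\lambda_j)$. It has the same nonzero eigenvalues $\beta_1\ge\beta_2\ge\dots$ as $B$. The following is proved in section A.1.

**Lemma 4.4.** *With probability at least $1-\delta/2$, we have $\|\Sigma_n-\Sigma\|_2\le C\sigma$ and*
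$$\sum_{j>k}\beta_j\le\sum_{j>k}\lambda_j+C\sigma\quad\text{for all }k\ge0 .$$

**Proposition 4.5.** *Let $\hat\eta=\min\{\Delta+(\|B\|_2+\varepsilon_2)\varepsilon_2,\ \varepsilon_1\}$. For every admissible $A$,*
$$t(B)\le\hat\eta\qquad\text{and}\qquad E^K\le3\hat\eta .$$
*If $\sigma\le1$, then $\hat\eta\le C(\eta+\sigma)$ on the event of lemma 4.4.*

*Proof.* Since $B-I\preceq B-A$, Weyl's monotonicity principle gives $\|(B-I)_+\|_p\le\varepsilon_p$ for $p=1,2$. At most $\|B\|_2^2$ eigenvalues of $B$ exceed one. Hence
$$t(B)\le\min(\varepsilon_1,\|B\|_2\varepsilon_2)\le\hat\eta .$$
The matrix $\bar B$ is the Frobenius projection of $B$ onto the convex set of admissible matrices, so $\|A-\bar B\|_2\le\varepsilon_2$. Also, $B-\bar B$ is positive semidefinite with trace $t(B)$. Proposition 3.1 thus gives
$$E^K\le\varepsilon_1+t(B)\qquad\text{and}\qquad E^K\le\Delta+t(B)+(2\|B\|_2+\varepsilon_2)\varepsilon_2,$$
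so that $E^K\le3\hat\eta$.

On the event of lemma 4.4, $\|B\|_2\le h+C\sigma$. Since $\sigma\varepsilon_2\le\sigma+\varepsilon_2^2$, this handles the first term in the minimum (1.1).

For the second term, write $\varepsilon_1=\operatorname{tr}(A-B)+2\operatorname{tr}(B-A)_+$. By Hölder's inequality, the $k$ largest eigenvalues of $(B-A)_+$ add up to at most $k^{1-1/p}\varepsilon_p$. Because $A\succeq0$, its $j$-th eigenvalue is at most $\beta_j$. Optimizing over $k$ gives
$$\varepsilon_1\le\tau+2\omega_p(\varepsilon_p)+C\sigma\quad\text{for every }p>1.\qquad∎$$

### 4.2. Bounds for the measure error

For a finite set $Z\subset\mathcal X$ of any size, let $B(Z)=[\mathcal K(y,z)/n]_{y,z\in Z}$ and $t(Z)=t(B(Z))$. Define
$$R(Z)=\sup_{F\in\mathcal F}|\Psi_F(B(Z))-\mathbf E_{\mathcal P}F| .$$
We first bound $R$ in expectation for a Poisson sample, and then return to $X_n$.

#### 4.2.1. An exact variance formula

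For $x\in\mathcal X^s$, write $D_x=D_{x_1}\cdots D_{x_s}$.

**Lemma 4.6.** *Let $Z$ be a Poisson process with intensity $n\mu$, let $F$ be bounded and measurable, and set $f(Z)=\Psi_F(B(Z))$. Then $\mathbb Ef(Z)=\mathbf E_{\mathcal P}F$, and*
$$\operatorname{Var}f(Z)=\sum_{s\ge1}\frac1{s!\,n^s}\int\rho_s(x)^2\big(\mathbf E_{\mathcal P^x}D_xF\big)^2\,d\mu^{\otimes s}(x). \tag{4.1}$$

*Proof.* We have $|\widehat F(T)|\le2^{|T|}\sup|F|$ and $\rho_r\le\kappa^r$. Hence the series below converge absolutely, and $|f(Z)|\le(1+2\kappa/n)^{|Z|}\sup|F|$ is square integrable.

For $s\ge0$ and distinct points $x_1,\dots,x_s$ outside $Z$,
$$D_xf(Z)=\sum_{T\subseteq Z}n^{-s-|T|}\rho_{s+|T|}(x,T)\,\widehat F(x\cup T).$$
The Mecke formula gives
$$\mathbb ED_xf(Z)=n^{-s}\sum_{r\ge0}\frac1{r!}\int\rho_{s+r}(x,y)\widehat F(x\cup y)\,d\mu^{\otimes r}(y)=n^{-s}\rho_s(x)\,\mathbf E_{\mathcal P^x}D_xF .$$
The last step uses $D_xF(S)=\sum_{T\subseteq S}\widehat F(x\cup T)$. When $\rho_s(x)=0$, all terms vanish by positive semidefiniteness.

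The case $s=0$ gives the mean. For the variance we use the Fock space identity of Last and Penrose [10, Theorem 1.1]: for every square-integrable functional $f$,
$$\operatorname{Var}f(Z)=\sum_{s\ge1}\frac1{s!}\int(\mathbb ED_xf(Z))^2\,d(n\mu)^{\otimes s}(x).\qquad∎$$

**Lemma 4.7.** *If $8\kappa\sqrt{N/n}\le1$, then $\mathbb ER(Z)\le8\kappa\sqrt{N/n}$ for the Poisson process $Z$.*

The proof is in section A.2. The number of possible count vectors is far larger than $N$, and theorem 2.2 is what keeps it out of the bound.

#### 4.2.2. Concentration

**Proposition 4.8.** *If $8\kappa\sqrt{N/n}\le1$, then with probability at least $1-\delta/2$,*
$$E^\mu\le3t(B)+C\big(\sigma+\kappa\sqrt{N/n}\big).$$

*Proof.* Lemma 3.4 controls the increments of $R$ only where $t$ is small. We therefore consider
$$Y(Z)=\big(\min\{\tfrac12,R(Z)\}-t(Z)\big)_+\le R(Z).$$
Add one point to $Z$. If $t(Z)\ge\frac12$, then $Y$ vanishes before and after, by lemma 3.4 b). Otherwise, parts b) and c) show that $t$ changes by at most $\kappa/n$ and $R$ by at most $e\kappa/n$. In all cases $Y$ changes by at most $4\kappa/n$.

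Realize the Poisson process as $\{x_1,\dots,x_{n'}\}$, where $(x_i)$ is an infinite iid sequence and $n'$ is an independent Poisson variable of mean $n$. Since $\mathbb E|n'-n|\le\sqrt n$, lemma 4.7 gives $\mathbb EY(X_n)\le12\kappa\sqrt{N/n}$. Replacing one point changes $Y$ by at most $8\kappa/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$Y(X_n)\le12\kappa\sqrt{N/n}+C\sigma .$$

It remains to check that $E^\mu\le2Y+3t$ at $X_n$. If $\max(t,R)\ge\frac12$, then $Y+t\ge\frac12$, while $E^\mu\le1$. Otherwise $R\le Y+t$, and lemma 3.4 a) gives $E^\mu\le R+\frac12(e^{2t}-1)\le R+2t$. ∎

### 4.3. End of the proof of theorem 4.1

Parts i) and ii) follow from propositions 4.5 and 4.8 and a union bound.

For iii), let
$$U_n=n^{-r}\sum_{i_1,\dots,i_r\text{ distinct}}(\varphi\rho_r)(x_{i_1},\dots,x_{i_r}).$$
Proposition 3.2 gives $|\Phi^{(\varphi)}(\mathcal P_n)-U_n|\le r^2M^{r-1}\hat\eta$. For the first term in $\hat\eta$, this uses $M\ge1$ and $\|A\|_2\le\|B\|_2+\varepsilon_2$. For the second, it uses $\Delta,\varepsilon_2\le\varepsilon_1$ and $\|A\|_2,\|B\|_2\le M$.

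Next, $\mathbb EU_n=n^{-r}(n)_r\Phi^{(\varphi)}(\mathcal P)$ is within $r^2\kappa^r/n$ of $\Phi^{(\varphi)}(\mathcal P)$. Replacing one point changes $U_n$ by at most $2r\kappa^r/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$|U_n-\Phi^{(\varphi)}(\mathcal P)|\le Cr^2\kappa^{r-1}\sigma .$$
Proposition 4.5 completes the proof. ∎

## 5. From weak coherency to convergence in law

Suppose that the topology of $\mathcal X$ is given by a metric. For finite configurations of equal size, counted with multiplicity, let
$$d_\infty(S,S')=\min\Big\{1,\ \min_{\gamma:S\to S'\text{ bijective}}\ \max_{x\in S}\operatorname{dist}(x,\gamma(x))\Big\}.$$
Set $d_\infty=1$ when the sizes differ. Let $W$ be the $1$-Wasserstein distance for $d_\infty$. Convergence in $W$ implies weak convergence of point processes.

**Theorem 5.1.** *Suppose that, for each $j\ge0$, the space $\mathcal X$ is covered by at most $a_02^{jd}$ balls of radius $2^{-j}$, where $d>0$. Assume $\nu:=a_0\kappa^2/n\le\frac12$. With probability at least $1-\delta$, for all admissible $A$,*
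$$W(\mathcal P_n,\mathcal P)\le C(\eta+\sigma)+C_d\begin{cases}\nu^{1/2}&\text{if }d<2,\\ \nu^{1/2}\log(1/\nu)&\text{if }d=2,\\ \nu^{1/d}&\text{if }d>2.\end{cases}$$

A configuration of $m$ points has $md$ degrees of freedom, yet the exponent depends only on $d$. No regularity of $\mathcal K$ is required.

*Proof.* We use Dudley's multiscale argument [6]. By Kantorovich duality, it suffices to consider $1$-Lipschitz functions $F$ with values in $[0,1]$.

Let $g_j$ send each point to the center of the first ball of level $j$ that contains it. Set $J=\lceil d^{-1}\log_2(1/\nu)\rceil$, $q_J=g_J$ and $q_{j-1}=g_{j-1}\circ q_j$. The functions $F_j(S)=F(q_jS)$ satisfy $|F-F_J|\le2^{-J}$ and $|F_j-F_{j-1}|\le2^{1-j}$. Both $F_j$ and $F_{j-1}$ depend only on the counts in the fibers of $q_j$.

Let $v_j$ be the total variation distance between the laws of these counts under $\mathcal P_n$ and $\mathcal P$. Telescoping gives
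$$W(\mathcal P_n,\mathcal P)\le2^{1-J}+4\sum_{j=0}^J2^{-j}v_j .$$
Apply theorem 4.1 ii) at level $j$ with failure probability $2^{-j-1}\delta$. With probability at least $1-\delta$, for all $j\le J$,
$$v_j\le C\big(\eta+\sigma\sqrt{j+2}+2^{jd/2}\sqrt\nu\big).$$
Summing over $j$ gives the three cases. ∎

## 6. Optimality of the rates

### 6.1. The kernel error

By the strong law of large numbers in the space of trace-class operators, $\|\Sigma_n-\Sigma\|_1\to0$ almost surely. The eigenvalues of a normalized Gram matrix therefore converge in $\ell^1$ to those of its kernel. We use this in both constructions below.

**Proposition 6.1 (The modulus $\omega_p$ is optimal for every kernel).** *Fix $\mathcal K$, $p\in(1,\infty]$ and $\varepsilon>0$. Each of the following holds almost surely for some sequence of admissible matrices with $\tau\to0$ and $\limsup\varepsilon_p\le\varepsilon$. The matrices are real if $\mathcal K$ is.*

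*a) For a prescribed set $U$ with $0<\mu(U)<1$,*
$$\lim_n|\Phi^{(\mathbf 1_U)}(\mathcal P_n)-\Phi^{(\mathbf 1_U)}(\mathcal P)|\ge\omega_p(\varepsilon)/4 .$$

*b) For some $F$ with values in $\{0,1\}$,*
$$\liminf_n|\mathbf E_{\mathcal P_n}F-\mathbf E_{\mathcal P}F|\ge\tfrac12\big(1-e^{-\omega_p(\varepsilon)/2}\big).$$

*Proof.* Let $\xi\in(0,\lambda_1]$ be maximal such that the sequence $a_j=\min(\lambda_j,\xi)$ has $\ell^p$ norm at most $\varepsilon$. Put $a=\sum_ja_j$. We first show that $\omega_p(\varepsilon)\le2a$.

If $\xi=\lambda_1$, take $k=0$ in the definition of $\omega_p$. Otherwise the $\ell^p$ norm equals $\varepsilon$. For $p=\infty$, take $k=\#\{j:\lambda_j>\xi\}$. For $p<\infty$, take $k=\lfloor(\varepsilon/\xi)^p\rfloor\ge\#\{j:\lambda_j>\xi\}$. Then $\sum_{j>k}\lambda_j\le a$, and $\varepsilon k^{1-1/p}\le\xi^{1-p}\sum_ja_j^p\le a$.

Let $L\preceq B$ be the normalized Gram matrix of $\mathcal L(x,y)=\sum_ja_j\psi_j(x)\overline{\psi_j(y)}$, with real eigenfunctions if $\mathcal K$ is real. Define
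$$\tilde A=B-L+\frac a{n\mu(U)}\operatorname{diag}(\mathbf 1_U(x_i)),\qquad A=\frac{\tilde A}{\max(1,\|\tilde A\|_\infty)} .$$
The diagonal term has trace tending to $a$ and Schatten norm $O(n^{1/p-1})$. Also $\operatorname{tr}L\to a$ and $\lim\|L\|_p\le\varepsilon$, and the denominator tends to one. Hence $A$ is admissible, $\tau\to0$ and $\limsup\varepsilon_p\le\varepsilon$.

The error for $\mathbf 1_U$ tends to $\int_{U^c}\mathcal L(x,x)\,d\mu$. If the construction is run with $U^c$ in place of $U$, the error for $\mathbf 1_U$ tends to $-\int_U\mathcal L(x,x)\,d\mu$. One of these has modulus at least $a/2$, which proves a).

For b), let $F$ indicate that $S\cap U\ne\emptyset$. Then $\mathbf E_{\mathcal P_n}F=1-\det(I-A_U)\ge1-e^{-\operatorname{tr}A_U}$, and $\liminf\operatorname{tr}A_U\ge a$. On the other hand, $\mathbf E_{\mathcal P}F\le\kappa\mu(U)$. Take $\mu(U)$ small. ∎

**Corollary 6.2.** *For atomless $\mu$, the rate stated in [9, Theorem 4.1] under condition ii) fails for every real continuous kernel of infinite rank.*

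*Proof.* For each $k\ge1$ we have $\omega_2(\varepsilon)\ge\min(\varepsilon\sqrt k,\lambda_k)$. In infinite rank, it follows that $\omega_2(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.

Fix $U$, and for each $\ell\ge1$ take the sequence of proposition 6.1 a) with $p=2$ and $\varepsilon=1/\ell$. Choose increasing integers $n_\ell\ge\ell^3$ such that, with probability at least $1-1/\ell$, the $\ell$-th sequence has $\max(\tau,\varepsilon_2)<2/\ell$ and error at least $\omega_2(1/\ell)/5$ for all $n\ge n_\ell$. Use the $\ell$-th sequence for $n_\ell\le n<n_{\ell+1}$.

Condition *ii)* then holds, with $N_K(1/8,2/\ell)=n_\ell$ for $\ell\ge8$ in the notation of [9]. The stated rate would make the error at $n=n_\ell$ of order $O(1/\ell)$ with probability at least $1/2$. This is impossible for large $\ell$. ∎

**Proposition 6.3 (The term $h\varepsilon_2$ is needed).** *For every $\mathcal K$ and $0<\varepsilon\le h$, there are admissible matrices such that, almost surely, $\Delta\to0$, $\varepsilon_2\to\varepsilon$, and the limiting error for $\mathbf E(|S|)_2$ is at least $h\varepsilon$. If $\mathcal K$ is a projection, the indicator that $|S|$ is even has asymptotic error at least $\frac12(1-e^{-2h\varepsilon})$.*

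*Proof.* Let $u=\varepsilon/h$ and $\tilde A=(1-u)B+u\operatorname{diag}(B)$, normalized as above. Then $\Delta\to0$ and $\varepsilon_2\to\varepsilon$. The quantity $\mathbf E_{\mathcal P_n}(|S|)_2=(\operatorname{tr}A)^2-\|A\|_2^2$ exceeds its target $m^2-h^2$, in the limit, by $v=(2u-u^2)h^2\ge h\varepsilon$.

For a projection, $|S|=m$ under $\mathcal P$. Under $\mathcal P_n$,
$$|\mathbf E(-1)^{|S|}|=|\det(I-2A)|\le e^{-2\operatorname{tr}(A-A^2)}\to e^{-2v}.\qquad∎$$

### 6.2. The measure error

For $\mathcal K\equiv1$ and $A=B$, the processes $\mathcal P_n$ and $\mathcal P$ consist of one point drawn from $\mu_n$ and $\mu$ respectively. The terms $\sqrt{\log(1/\delta)/n}$ and $\sqrt{N/n}$ are then the usual binomial and multinomial fluctuations, so they cannot be improved. The factor $\kappa$ in $\sigma$ and the exponent $1/d$ are optimal as well.

**Proposition 6.4.**

*a) There are kernels with arbitrarily large $\kappa$, and indicators $F$, such that $A=B$ is eventually admissible and $\sqrt n(\mathbf E_{\mathcal P_n}F-\mathbf E_{\mathcal P}F)$ is asymptotically Gaussian with standard deviation at least $\kappa/8$.*

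*b) Suppose that balls of radius $u$ have $\mu$-measure at most $bu^d$. Then every point process $\mathcal Q$ on $X_n$ satisfies $W(\mathcal Q,\mathcal P)\ge cn^{-1/d}$, with $c=c(\kappa,m,b,d)>0$.*

*Proof.* For a), take $k\ge2$ disjoint sets $U_j$ of measure $1/(2k)$, and let $\mathcal K(x,y)=2(k-1)\sum_j\mathbf 1_{U_j}(x)\mathbf 1_{U_j}(y)$. Its nonzero eigenvalues equal $1-1/k$, so $B$ is almost surely eventually admissible. Then
$$\mathcal P_n(|S|=k)=(1-1/k)^k\prod_j2k\mu_n(U_j).$$
The delta method gives the standard deviation $k(1-1/k)^k\ge k/4\ge\kappa/8$.

For b), let $F(S)=\min\{1,\max_{x\in S}\operatorname{dist}(x,X_n)\}$, with $F(\emptyset)=0$. This function is $1$-Lipschitz and vanishes under $\mathcal Q$. Under $\mathcal P$, the sample is empty with probability at most $e^{-m}$. It comes within distance $u$ of $X_n$ with probability at most $\kappa bnu^d$. Thus $\mathbf E_{\mathcal P}F\ge u(1-e^{-m}-\kappa bnu^d)$ for $u\le1$. Take $u$ to be a small multiple of $n^{-1/d}$. ∎

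## 7. Two examples

### 7.1. Projection ensembles of growing rank

Let $\mathcal K$ be a projection of rank $m$, and let $A$ be the orthogonal projection onto the range of $B$. This includes the discrete orthogonal polynomial ensemble of [9, Section 5] and the known-density sampler of [17].

The nonzero eigenvalues of $A-B$ are among those of $I_m-\Sigma_n$. Hence $\tau$ and $\omega_2(\varepsilon_2)$ are both at most $\sqrt m\,\|\Sigma_n-I_m\|_2$. By lemma 4.4, $\eta\le C\sqrt m\,\sigma$ with probability at least $1-\delta/2$.

If $\mathcal X=[-1,1]^d$ with $d\ge3$, and $\kappa=O(m)$, theorem 5.1 gives
$$W(\mathcal P_n,\mathcal P)=O_{\mathbb P}\Big(\sqrt{m^3/n}+(m^2/n)^{1/d}\Big).$$
The two laws are therefore close whenever $m=o(n^{1/3})$.

### 7.2. Latent position random graphs

As in [9, Section 7], suppose that $\mathcal K$ takes values in $[0,1]$ and has a known constant diagonal $\kappa$. We observe only the adjacency matrix $\mathsf A$ of a graph. Given $X_n$, its edges are independent, with probabilities $\alpha_n\mathcal K(x_i,x_j)$ for a known $\alpha_n\le1$. The estimator of [9] has a Frobenius error bound of order $(\alpha_nn)^{-1/8}$, valid when $\alpha_nn\gtrsim\log n$.

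Theorem 4.1 suggests imposing the diagonal. Let $A$ be the Frobenius projection of $\mathsf A/(\alpha_nn)$ onto the set $\mathcal C$ of real positive semidefinite matrices with constant diagonal $\kappa/n$. These matrices have trace $\kappa\le1$, so they are admissible.

**Corollary 7.1.** *If $\alpha_nn\ge1$, then $\eta\le C(\alpha_nn)^{-1/4}$ with probability at least $1-e^{-n}$. In particular, weak coherency holds whenever $\alpha_nn\to\infty$.*

*Proof.* We follow the use of Grothendieck's inequality by Guédon and Vershynin [7]. Let $E$ be the off-diagonal part of $\mathsf A/(\alpha_nn)-B$. Since $B\in\mathcal C$, we have $\Delta=0$, and the projection property gives $\varepsilon_2^2\le\operatorname{tr}(E(A-B))$.

Both $nA$ and $nB$ are Gram matrices of vectors of norm at most one. Grothendieck's inequality, whose constant is less than $2$, gives
$$\varepsilon_2^2\le\frac4n\max_{u,v\in\{\pm1\}^n}u^{\mathsf T}Ev .$$
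Given $X_n$, each $\alpha_nn\,u^{\mathsf T}Ev$ is a sum of independent centered variables bounded by $2$, with total variance at most $2\alpha_nn^2$. By Bernstein's inequality, it exceeds $\sqrt{12\alpha_nn^3}+4n$ with probability at most $e^{-3n}$. A union bound over the $4^n$ pairs $(u,v)$ yields $\varepsilon_2^2\le32(\alpha_nn)^{-1/2}$. Finally $h\le1$ and $\varepsilon_2\le2$, so $\eta\le3\varepsilon_2$. ∎

## 8. Discussion and perspectives

The two terms in the minimum (1.1) have a practical meaning. An estimator that matches only the trace can move the mass of the small eigenvalues to the wrong part of the space, at a cost $\omega_p$. An estimator that matches the diagonal cannot, and its error is linear in the Frobenius distance.

Several questions remain open. Our arguments rely on positivity and do not cover non-Hermitian kernels. The lower bounds treat the terms separately, and we have not shown that the joint dependence $\kappa\sqrt{N/n}$ or the condition $m=o(n^{1/3})$ is optimal. In dimension two, a logarithm separates theorem 5.1 from proposition 6.4 b). We also do not claim that the graph rate of corollary 7.1 is minimax.

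## Appendix A. Missing proofs from section 4

### A.1. Proof of lemma 4.4

Since $\|\phi(x)\phi(x)^*\|_2\le\kappa$, independence gives $\mathbb E\|\Sigma_n-\Sigma\|_2\le\kappa/\sqrt n$. Ky Fan's maximum principle gives $\sum_{j>k}\beta_j\le\sum_{j>k}(\Sigma_n)_{jj}$. For the second claim it therefore suffices to control
$$V=\sup_{k\ge0}\Big|\sum_{j>k}(\Sigma_n-\Sigma)_{jj}\Big| .$$

Independently for each $i$, give $x_i$ a random label $J_i$. The label equals $j\ge1$ with probability $|\phi_j(x_i)|^2/\kappa$, and equals $0$ otherwise. The labels are iid, and
$$\sum_{j>k}(\Sigma_n)_{jj}=\frac\kappa n\sum_i\mathbb P(J_i>k\mid X_n).$$
Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$\mathbb EV\le\kappa\,\mathbb E\sup_k\Big|\frac1n\#\{i:J_i>k\}-\mathbb P(J_1>k)\Big|\le\frac{C\kappa}{\sqrt n}.$$
Replacing one point changes each of $V$ and $\|\Sigma_n-\Sigma\|_2$ by at most $2\kappa/n$. Two applications of McDiarmid's inequality conclude the proof. ∎

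### A.2. Proof of lemma 4.7

If $\mathcal F=\{F\}$, then $|D_xF|\le2^s$ and (4.1) give $\mathbb ER(Z)\le\sum_{s\ge1}(2\kappa/\sqrt n)^s\le4\kappa/\sqrt n$.

Consider now a partition. For $c\in\mathbf Z^N$, let $|c|$ be the sum of its entries, and set
$$\mathsf p(c)=\mathcal P(\pi(S)=c),\qquad \mathsf p_x(c)=\mathcal P^x(\pi(S)=c).$$
Let $F_c$ be the indicator of $\{\pi(S)=c\}$, and $f_c(Z)=\Psi_{F_c}(B(Z))$. Then $R(Z)=\frac12\sum_c|f_c(Z)-\mathsf p(c)|$, and
$$\mathbf E_{\mathcal P^x}D_xF_c=\sum_{J\subseteq\{1,\dots,s\}}(-1)^{s-|J|}\,\mathsf p_x(c-\pi(x_J)).$$
Lemma 4.6, Minkowski's inequality and the symmetry of $\rho_s$ yield
$$\mathbb ER(Z)\le\sum_c\sqrt{\operatorname{Var}f_c(Z)}\le\sum_{s\ge1}n^{-s/2}\sum_{j=0}^s\binom sj\sum_c\sqrt{V_{s,j}(c)},$$
where
$$V_{s,j}(c)=\int\rho_s(x)^2\,\mathsf p_x\big(c-\pi(x_1,\dots,x_j)\big)^2\,d\mu^{\otimes s}(x).$$
We will show that
$$\sum_c\sqrt{V_{s,j}(c)}\le(2\kappa\sqrt N)^s. \tag{A.1}$$
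The lemma follows, since then $\mathbb ER(Z)\le\sum_{s\ge1}(4\kappa\sqrt{N/n})^s\le8\kappa\sqrt{N/n}$.

**Step 1: factorization.** For $c'\in\mathbf N^N$, put
$$\mathsf q(c')=\sum_{c''\ge c',\ |c''|-|c'|\le s}\mathsf p(c''),$$
where the order is coordinatewise. Set $\mathsf q=0$ outside $\mathbf N^N$. Theorem 2.2 gives $\mathsf p_x\le\mathsf q$ for almost every $x$ with $\rho_s(x)>0$.

In $V_{s,j}(c)$, bound one factor $\rho_s\mathsf p_x$ by $\kappa^s\mathsf q$, and apply (2.1) to the other. This gives
$$V_{s,j}(c)\le\kappa^s\,\mathbf E_{\mathcal P}\sum_{x\in S^s\text{ distinct}}\mathbf 1\big\{\pi(S\setminus\{x_{j+1},\dots,x_s\})=c\big\}\ \mathsf q\big(c-\pi(x_1,\dots,x_j)\big).$$

For $b\in\{1,\dots,N\}^j$, write $e_b=e_{b_1}+\dots+e_{b_j}$. In a configuration with counts $c$, let $[c]_b$ be the number of $j$-tuples of distinct points lying in the cells $b_1,\dots,b_j$ respectively. Summing first over $x_1,\dots,x_j$, we obtain $V_{s,j}(c)\le\kappa^su(c)w(c)$, where
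$$u(c)=\mathbf E_{\mathcal P}\,\#\{y\in S^{s-j}\text{ distinct}:\pi(S\setminus y)=c\},\qquad w(c)=\sum_b[c]_b\,\mathsf q(c-e_b).$$

Now $\sum_c(|c|)_j\,u(c)=\mathbf E_{\mathcal P}(|S|)_s\le\kappa^s$, and $w(c)=0$ when $|c|<j$. By Cauchy–Schwarz and the substitution $c'=c-e_b$,
$$\Big(\sum_c\sqrt{V_{s,j}(c)}\Big)^2\le\kappa^{2s}\sum_{|c|\ge j}\frac{w(c)}{(|c|)_j}=\kappa^{2s}\sum_{c'\in\mathbf N^N}\mathsf q(c')\,\frac{\sum_b[c'+e_b]_b}{(|c'|+j)_j}. \tag{A.2}$$

**Step 2: counting.** We have
$$[c'+e_b]_b=\prod_{i=1}^j\big(c'_{b_i}+1+\#\{i'<i:b_{i'}=b_i\}\big).$$
Write $\ell=|c'|$, and sum successively over $b_j,\dots,b_1$. The fraction in (A.2) equals
$$\prod_{i=0}^{j-1}\frac{\ell+N+i}{\ell+1+i}\le\Big(\frac{\ell+N}{\ell+1}\Big)^s .$$

Next, expand $\mathsf q$. Fix $c''$ and $0\le k\le\min(s,|c''|)$, and let $\ell=|c''|-k$. A vector $c'\le c''$ with $|c'|=\ell$ is obtained by deleting $k$ points from a configuration with counts $c''$. It is determined either by the cells of those points or by the points themselves. The number of such $c'$ is thus at most
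$$\min\Big\{N^k,\binom{\ell+k}k\Big\}\le\min(N,\ell+1)^s .$$
For every $\ell$, we have $\min(N,\ell+1)\frac{\ell+N}{\ell+1}\le2N$. The last sum in (A.2) is therefore at most
$$\sum_{c''}\mathsf p(c'')\,(s+1)(2N)^s\le(4N)^s .$$
This proves (A.1). ∎

## References

[1] Y. Baraud. Estimation of the density of a determinantal process. arXiv:1201.6551.

[2] R. Bardenet, S. Ghosh and M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. *NeurIPS*, 2021.

[3] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[4] L. Decreusefond and G. Moroz. Optimal transport between determinantal point processes and application to fast simulation. arXiv:2011.00822.

[5] M. Dereziński. Fast determinantal point processes via distortion-free intermediate sampling. *COLT*, 2019.

[6] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.

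[7] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.

[8] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surv.* 3, 2006.

[9] H. Jaquard and N. Keriven. Statistical consistency of discrete-to-continuous limits of determinantal point processes. arXiv:2603.01670, March 2026 version.

[10] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150, 2011.

[11] R. Lyons. Determinantal probability: basic properties and conjectures. *Proc. ICM*, 2014. arXiv:1406.2707.

[12] R. Lyons and A. Thom. Invariant coupling of determinantal measures on sofic groups. *Ergodic Theory Dynam. Systems* 36, 2016.

[13] J. Møller and E. O'Reilly. Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness. *J. Appl. Probab.* 58, 2021. arXiv:1806.07347.

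[14] T. Shirai and Y. Takahashi. Random point fields associated with certain Fredholm determinants I. *J. Funct. Anal.* 205, 2003.

[15] B. Simon. *Trace Ideals and Their Applications*, second edition. AMS, 2005.

[16] A. Soshnikov. Determinantal random point fields. *Russian Math. Surveys* 55, 2000.

[17] H.-S. Tran, P. Gupta, R. Bardenet and S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127.

[18] H.-S. Tran, P. Gupta and S. Ghosh. Determinantal sampling on general spaces: fast approximation via diffusion geometry. arXiv:2607.06644.
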